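# Exploiting Unknown Symmetries to Approximate Normal Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many yes/no feasibility tests are needed to approximate the normal cone to a set $S\subseteq\mathbb R^n$ at a boundary point. We assume that $S$ is regular there and that its tangent cone is homogeneous. This holds under the linear independence constraint qualification (LICQ), and for nondegenerate second-order cone and semidefinite constraints. Given an interior tangent direction, a conditioning bound $\rho$, and a sufficiently small sampling radius, a randomized polynomial-time algorithm finds a normal cone of dimension at most $m$ to accuracy $\varepsilon$ with $O(mn^2\log(n/\rho\varepsilon))$ tests. It is not told which kind of cone is present. For symmetric cones, $O(mn\log(n/\rho\varepsilon))$ tests suffice if computation is unrestricted, and under LICQ this bound is attained in polynomial time. It is optimal for small $\rho$ and $\varepsilon$. Exponentially many tests can be necessary if LICQ is weakened to the Mangasarian–Fromovitz condition, or if no interior direction is given.

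**Keywords:** normal cone, membership oracle, derivative-free optimization, simplex gradient, homogeneous cone, query complexity

**AMS Classification** Primary: 49J52, 90C56; Secondary: 52A20, 68Q32, 90C22

## 1 Introduction

Constrained minimizers are recognized by comparing the gradient of the objective with the normal cone to the feasible set. When feasibility is decided by a simulation that only passes or fails, this cone has to be inferred from the answers. We first fix the objects involved, following [RW98].

**Definition 1.1 (tangent and normal cones)** Let $S\subseteq\mathbb R^n$ be closed and $\bar x\in S$. The tangent cone $T_S(\bar x)$ consists of the limits of $(x_k-\bar x)/t_k$ with $x_k\in S$ and $t_k\downarrow0$. The normal cone $N_S(\bar x)$ consists of the limits of vectors $v_k\in T_S(x_k)^\circ$ with $x_k\to\bar x$ in $S$, where $\Omega^\circ=\{v\mid\langle v,x\rangle\le0\text{ for all }x\in\Omega\}$. The set is regular at $\bar x$ if $N_S(\bar x)=T_S(\bar x)^\circ$.

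Write $B_r$ for the closed ball of radius $r$ about $0$. For closed convex cones, let $d(N,N')$ be the Hausdorff distance between $N\cap B_1$ and $N'\cap B_1$. Its arcsine is the angular error reported in [DH13].

In [HL05], Hare and Lewis approximated normal cones to regular sets from a membership oracle. In [DH13], Davis and Hare obtained far better accuracy for sets $\{x\mid g_i(x)\le0,\ i=1,\dots,k\}$ satisfying LICQ, by taking the conic hull of the active simplex gradients. Their method needs the value of each $g_i$ separately (see also the survey [LMW19]). This leaves two questions. Can the structure be exploited when the oracle only says yes or no? Can it be exploited when the normal cone is not polyhedral? We answer both for the following class.

**Definition 1.2 (homogeneous cone)** Let $K\ne\mathbb R^n$ be a closed convex cone with nonempty interior, and let $L=K\cap(-K)$. We call $K$ homogeneous if the linear automorphisms of $K\cap L^\perp$ act transitively on its relative interior. We call it symmetric if, in addition, $K\cap L^\perp$ is linearly isomorphic to a self-dual cone. Given $m\le n$, a unit vector $u$, and $\rho>0$, let $\mathcal H$ be the class of homogeneous cones with $\dim K^\circ\le m$ and
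$$B_\rho\subseteq\{z\mid u\pm z\in K\}\subseteq L+B_{1/\rho}.\tag{1}$$

Every unit vector $u\in\operatorname{int}K$ satisfies (1) for some $\rho$. The main example is a boundary point of
$$S=\{x\mid G(x)\in\mathcal C\},\tag{2}$$
where $G\in C^1$ and $\mathcal C$ is a product of orthants, second-order cones and semidefinite cones. Constraint nondegeneracy asks that the range of $\nabla G(\bar x)$ and the lineality space of $T_{\mathcal C}(G(\bar x))$ together span the ambient space. For an orthant this is LICQ. It makes $S$ regular, with symmetric tangent cone $\nabla G(\bar x)^{-1}T_{\mathcal C}(G(\bar x))$ [RW98, Thms 6.14, 6.31].

Throughout, $n\ge2$, $0<\rho,\varepsilon\le1/2$, and
$$\Lambda=\frac{n}{\rho\varepsilon},\qquad\sigma=\Lambda^{-4},\qquad\alpha=\Lambda^{-5}.$$
Suppose that $S$ is regular at $\bar x$ with $T_S(\bar x)\in\mathcal H$. Our algorithms receive $\bar x,u,m,\rho,\varepsilon$, a sufficiently small radius, and a membership oracle for $S$. With probability at least $1-\varepsilon$ they approximate $N_S(\bar x)$ to accuracy $\varepsilon$, at the following costs.

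| Tangent cone | Oracle calls | Computation | Result |
|---|---|---|---|
| any cone in $\mathcal H$ | $O(mn^2\log\Lambda)$ | polynomial | Theorem 3.5 |
| symmetric | $O(mn\log\Lambda)$ | unrestricted | Theorem 3.7 |
| given by LICQ | $O(mn\log\Lambda)$ | polynomial | Theorem 2.4 |

Computation is counted in arithmetic operations, square roots and uniform random draws. The last two bounds are optimal for small $\rho$ and $\varepsilon$ (Theorem 5.1). In Section 4 we treat intersections of such sets, and in Section 5 we show what happens when the assumptions fail.

A conic hull of sampled normals cannot achieve the first two bounds, since approximating a second-order cone takes $\varepsilon^{-\Omega(n)}$ generators. We learn the symmetries of the tangent cone instead. Each infinitesimal automorphism $Y$ satisfies the linear equation $\langle\nu,Yx\rangle=0$ whenever $\nu$ is normal at the boundary point $x$. For a homogeneous cone, the vectors $Yx$ fill $\mathbb R^n$ when $x$ is interior. The boundary is therefore the place where rank is lost. The work lies in finding enough equations and in making this argument stable uniformly over $\mathcal H$.

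These equations are known from the study of bilinearity rank [GT14]. Recovering a Lie algebra by solving such equations is an idea of Kayal for polynomials [Kay12], and of Cahill, Mixon and Parshall for manifolds [CMP20]. Polytopes have been reconstructed from exact probes [DEY86] and directional derivatives [AH18], so tractability in the LICQ case is not surprising. Parallelepipeds and simplices can be learned from random points at a cost polynomial in $1/\varepsilon$ [FJK96] [AGR13]. The closest work on curved sets is [SC21], which fits linear images of the spectraplex to support function values and proves asymptotic guarantees. We know of no earlier bound polynomial in $n$ and $\log(1/\varepsilon)$ for linear images of the semidefinite cone.

Below, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|$ is the operator norm. We write $A\lesssim B$ if $A\le\Lambda^cB$ for an absolute constant $c$. Note that $\Lambda\ge8$.

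### 1.1 Simplex Gradients

The oracle gives access to one concave function. For $K\in\mathcal H$, define the *depth function*
$$h(z)=\max\{s\mid z-su\in K\}.$$
It is concave, positively homogeneous and $1/\rho$-Lipschitz. Also $h(z+su)=h(z)+s$ and $K=\{h\ge0\}$. Its supergradients at $z$ are the vectors $\nu\in-K^\circ$ with $\langle\nu,u\rangle=1$ and $\langle\nu,z\rangle=h(z)$. They lie in $L^\perp$ and satisfy $1\le|\nu|\le1/\rho$.

When $K=T_S(\bar x)$, call a radius $t$ *$\omega$-accurate* if, for all $z\in B_1$,
$$h(z)\ge\omega\ \Longrightarrow\ \bar x+tz\in S\ \Longrightarrow\ h(z)>-\omega.$$

**Lemma 1.3** If $S$ is regular at $\bar x$ and $T_S(\bar x)\in\mathcal H$, then for each $\omega>0$ all sufficiently small radii are $\omega$-accurate. For a nondegenerate system (2) with $G\in C^{1,1}$, a small radius $t$ is $O(t)$-accurate.

**Proof:** The second implication follows from the definition of $T_S(\bar x)$ and compactness. By regularity, each interior tangent direction has a neighbourhood of directions that are feasible for all small steps [RW98, Thm 6.36]. Compactness then gives the first implication.

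Near $\bar x$, system (2) reduces to $\Xi(x)\in\mathcal C_0$, where $\mathcal C_0$ is a cone, $\Xi\in C^{1,1}$, $\Xi(\bar x)=0$, and $\nabla\Xi(\bar x)$ is onto [BS00, §3.4.4]. Hence $\Xi(\bar x+tz)=t\nabla\Xi(\bar x)(z+O(t))$, which gives the last claim. $\square$

**Standing assumption.** In Sections 2 and 3, $S$ is closed and regular at $\bar x$, $K=T_S(\bar x)\in\mathcal H$, and the radius $t$ is $\Lambda^{-c}$-accurate for a sufficiently large absolute constant $c$.

For $|z|\le b$ and $|s|\le b/\rho$, one call at $\bar x+t\rho(z-su)/(2b)$ tests whether $h(z)\ge s$, with tolerance $2b\Lambda^{-c}/\rho$. We use only points with $|z|\lesssim1$. Bisection thus evaluates $h$ to any fixed inverse power of $\Lambda$ with $O(\log\Lambda)$ calls.

The forward and backward simplex gradients with step $\Delta$ have coordinates
$$D^\pm_j(z)=\pm\frac{h(z\pm\Delta e_j)-h(z)}{\Delta}.$$
Put $\kappa(z)=\max_j(D_j^-(z)-D_j^+(z))$. Part 2 of the next lemma is the averaging idea of [LSV18].

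**Lemma 1.4 (simplex gradient error)**

1. Every supergradient $\nu$ at $z$ satisfies $|\nu-D^+(z)|_\infty\le\kappa(z)$, and
$$h(z+w)\ge h(z)+\langle\nu,w\rangle-\kappa(z)|w|_1\quad\text{for }|w|_1\le\Delta.$$
2. If $z$ is uniform on an axis-parallel cube of half-side $b$, then $\mathbb E\,\kappa(z)\le n\Delta/(\rho b)$.

**Proof:** Concavity gives $D_j^+\le\nu_j\le D_j^-$. This proves the first estimate, and the second for $w=\pm\Delta e_j$. The general case follows by convex combination. For part 2, note that $D_j^-(z)=D_j^+(z-\Delta e_j)$. The integral of $D_j^--D_j^+\ge0$ in $z_j$ therefore cancels except on two intervals of length $\Delta$, where $|D_j^+|\le1/\rho$. $\square$

### 1.2 Homogeneous Cones

We use the following matrix description in the proofs. The algorithms never see it.

**Theorem 1.5 (matrix realization)** Every pointed homogeneous cone is linearly isomorphic to $\{X\in\mathcal Z\mid X\succeq0\}$, where $\mathcal Z$ arises as follows. There are block sizes $n_1,\dots,n_r$ and subspaces $V_{lk}\subseteq\mathbb R^{n_l\times n_k}$, $k<l$, with
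$$V_{lk}V_{kj}\subseteq V_{lj},\quad V_{lj}V_{kj}^T\subseteq V_{lk}\quad(j<k<l),\qquad AA^T\in\mathbb RI\quad(A\in V_{lk}).$$
Let $\mathcal T$ be the algebra of block lower triangular matrices with scalar diagonal blocks and $(l,k)$ block in $V_{lk}$. Then $\mathcal Z=\{T+T^T\mid T\in\mathcal T\}$. Moreover, $TXT^T\in\mathcal Z$ for $T\in\mathcal T$ and $X\in\mathcal Z$, and each positive definite $X\in\mathcal Z$ equals $TT^T$ for some $T\in\mathcal T$.

**Proof:** See [Ish06] and [GI14, §3.2]. $\square$

For each $K\in\mathcal H$ we may thus fix a linear surjection $\mathcal A:\mathbb R^n\to\mathcal Z$ with kernel $L$ such that $\mathcal Au=I$ and $K=\{z\mid\mathcal Az\succeq0\}$. Let $\mathcal A^+:\mathcal Z\to L^\perp$ be its right inverse. Then $r\le n$, and by (1),
$$h(z)=\lambda_{\min}(\mathcal Az),\qquad\|\mathcal Az\|\le|z|/\rho,\qquad|\mathcal A^+X|\le\|X\|/\rho.$$

Let $E_l$ be the projection onto block $l$. Let $X^{(l)}$ be $X$ with block row and column $l$ deleted, with $\lambda_{\min}=+\infty$ for an empty matrix. We call $l$ *terminal* if $V_{kl}=0$ for all $k>l$. The terminal indices will label the pieces of the boundary that must be sampled.

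Finally, let $\mathfrak g(K)=\{Y\mid\exp(sY)K=K\text{ for all }s\in\mathbb R\}$. Where $h$ is differentiable, put
$$\Pi(z)=\nabla h(z)\,(z-h(z)u)^T.$$

**Lemma 1.6 (symmetries)** Let $K\in\mathcal H$.

1. If $Y\in\mathfrak g(K)$, then $\langle\Pi(z),Y\rangle=0$.
2. If $x\in B_2$, $h(x)\ge\varepsilon$ and $|v|=1$, then some $Y\in\mathfrak g(K)$ with $|Y|\le1$ has $\langle v,Yx\rangle\ge3\sigma$.

**Proof:** The function $s\mapsto\langle\nabla h(z),\exp(sY)(z-h(z)u)\rangle$ is nonnegative and vanishes at $0$. Differentiating proves part 1.

For part 2, write $\mathcal Ax=TT^T$, so that $\|T\|^2\le2/\rho$ and $\|T^{-1}\|^2\le1/\varepsilon$. Write $T^{-1}(\mathcal Av)T^{-T}=U+U^T$ with $U\in\mathcal T$. Bounding each block gives $\|U\|\le r/(\rho\varepsilon)$. Put $U'=TUT^{-1}\in\mathcal T$ and
$$Yz=\mathcal A^+\big(U'\mathcal Az+(\mathcal Az)U'^T\big)+\frac{\langle x,z\rangle}{|x|^2}(v-\mathcal A^+\mathcal Av).$$
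Then $Yx=v$ and $\mathcal A\exp(sY)z=\exp(sU')(\mathcal Az)\exp(sU')^T$, so $Y\in\mathfrak g(K)$. Since $|x|\ge\rho\varepsilon$,
$$|Y|\le3n^{3/2}\rho^{-7/2}\varepsilon^{-3/2}+(\rho\varepsilon)^{-1}\le\Lambda^4/3.$$
Now normalize $Y$. $\square$

## 2 Finitely Constrained Sets

Our first algorithm finds every piece of the boundary, including those that random directions would almost never meet. Under LICQ this solves the problem. For general homogeneous cones it prepares the next section. We begin with a version of the standard determinant potential argument.

**Lemma 2.1** Let $V$ be a subspace of dimension at most $k$ in a Euclidean space. Let $b\ge1$ and $0<a\le1/(100kb^2)$. Suppose that $|w_j|\le b$ and $\operatorname{dist}(w_j,V)\le a$ for $j\le J$, and put $M_j=a^2I+\sum_{i<j}w_iw_i^T$. If $w_j^TM_j^{-1}w_j\ge1/a$ for every $j\le J$, then $J<3k$.

**Proof:** Otherwise take $J=3k$. Each update multiplies the determinant by at least $1/a$, so $\det(M_{J+1}/a^2)\ge a^{-3k}$. The largest $k$ eigenvalues of $\sum_jw_jw_j^T/a^2$ are at most $3kb^2/a^2$. The others sum to at most the trace of its compression to $V^\perp$, which is at most $3k$. Hence $a^{-3k}\le(4kb^2/a^2)^k\exp(3k)$. This gives $1/a<81kb^2$, a contradiction. $\square$

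**Algorithm 2.2 (locating the boundary)** Compute all values of $h$ to accuracy $\alpha^6$. Set $M_1=\alpha^2I$. For $i=1,\dots,3m$:

1. Factor $M_i^{-1}=FF^T$. Among the columns of $F$ and their negatives, let $d_i$ have the smallest computed depth.
2. Draw $z_i$ uniformly from $d_i+[-1,1]^n$.
3. Compute the forward and backward simplex gradients at $z_i$ with step $\alpha^3$. Abort if they differ by more than $\alpha^2$ in some coordinate.
4. Call the forward one $\hat\nu_i$, and set $M_{i+1}=M_i+\hat\nu_i\hat\nu_i^T$.

This takes $O(mn\log\Lambda)$ calls. Note that $d_i^TM_id_i=1$, so $|d_i|\le1/\alpha$ and $|z_i|\le2/\alpha$. Call a cone in $\mathcal H$ *consistent* with a completed run if its depth function is within $\alpha^6$ of every computed value. The true tangent cone is consistent.

**Proposition 2.3 (every piece is found)** Algorithm 2.2 aborts with probability at most $\varepsilon/4$. For any cone consistent with a completed run, and any terminal index $l$ of its realization, some $i$ satisfies
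$$\lambda_{\min}\big((\mathcal Az_i)^{(l)}\big)\ge h(z_i)+\alpha^5.\tag{3}$$

**Proof:** Evaluation errors change $D_j^--D_j^+$ by at most $4\alpha^3\le\alpha^2/2$. Aborting therefore requires $\kappa(z_i)>\alpha^2/2$ for some $i$. By Lemma 1.4, this has probability at most $6mn\alpha/\rho\le\varepsilon/4$.

Now fix a consistent cone and supergradients $\nu_i$ at $z_i$. We have $\kappa(z_i)\le2\alpha^2$, and hence
$$|\hat\nu_i-\nu_i|\le3\sqrt n\,\alpha^2\le\rho\alpha.\tag{4}$$
Let $q=\mathcal A^+E_l\in K$, so that $|q|\le1/\rho$ and $\langle\nu_i,q\rangle\ge0$.

Suppose that $\langle\nu_i,q\rangle\le\alpha$ for all $i$. Then
$$q^TM_iq\le\alpha^2/\rho^2+12m\alpha^2\le4n\alpha^2/\rho^2.$$
Let $\langle\nu^0,z\rangle$ be the scalar in the $(l,l)$ block of $\mathcal Az$. Then $h\le\langle\nu^0,\cdot\rangle$, and in round $i$,
$$1=\langle\nu^0,q\rangle\le|F^T\nu^0|\,(q^TM_iq)^{1/2}.$$
So some signed column of $F$ has depth at most $-\rho/(2n\alpha)\le-\Lambda^4$. Using $\langle\nu_i,z_i\rangle=h(z_i)$ and (4), we obtain
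$$\langle\hat\nu_i,d_i\rangle\le h(d_i)+2\sqrt n/\rho+\rho\le-\Lambda^3.$$
As $d_i^TM_id_i=1$, it follows that $\hat\nu_i^TM_i^{-1}\hat\nu_i\ge\Lambda^6\ge1/\alpha$ in all $3m$ rounds. This contradicts Lemma 2.1 with $V=L^\perp$, $k=m$, $b=2/\rho$ and $a=\alpha$.

Thus $\langle\nu_i,q\rangle>\alpha$ for some $i$. With $s=\alpha^3\rho/\sqrt n$, Lemma 1.4 gives
$$h(z_i+sq)-h(z_i)\ge s\alpha-2\alpha^2s\sqrt n/\rho\ge\alpha^5.$$
Finally, $h(z_i+sq)=\lambda_{\min}(\mathcal Az_i+sE_l)\le\lambda_{\min}((\mathcal Az_i)^{(l)})$. $\square$

The conic hull formula of [DH13] now works without any constraint values.

**Theorem 2.4 (LICQ)** Under the standing assumption, suppose that $S=\{x\mid g_i(x)\le0,\ i=1,\dots,k\}$ with $g_i\in C^1$, and that LICQ holds at $\bar x$. With probability at least $1-\varepsilon$, Algorithm 2.2 gives
$$d\big(\operatorname{conv}\operatorname{cone}\{-\hat\nu_1,\dots,-\hat\nu_{3m}\},\,N_S(\bar x)\big)\le\varepsilon.$$

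**Proof:** Let $a_l$ be the negatives of the active gradients, scaled so that $\langle a_l,u\rangle=1$. We may take $\mathcal Az=\operatorname{diag}(\langle a_l,z\rangle)$, and then every index is terminal. By (3), each $a_l$ equals some $\nu_i$. Hence $\operatorname{conv}\{\nu_i\}=\operatorname{conv}\{a_l\}$. This set generates $-N_S(\bar x)$, and its points have norm at least $1$. By (4), the error is at most $2\rho\alpha$. $\square$

## 3 Conically Constrained Sets

For a curved cone, the points $z_i$ show only a few normals. We prove that small cubes around them nevertheless control the entire boundary. The reason is that each piece of the boundary, together with its normals, has a polynomial parametrization of bounded degree.

Let $\mathcal W_l=E_l\mathcal T$. For $W\in\mathcal W_l$ and $X\in\mathcal Z$, the matrix $WXW^T$ is a multiple of $E_l$. In particular, $WW^T=\|W\|^2E_l$, so $\|\cdot\|$ is a Euclidean norm on $\mathcal W_l$. Let $\mathcal R_l=\{R\in\mathcal W_l\mid RE_l=0\}$. The product of any two elements of $\mathcal R_l$ is zero.

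For $R\in\mathcal R_l$ and $y\in\mathbb R^n$ with $E_l\mathcal Ay=0$, define $x(R,y)$ and $\nu(R)$ by
$$x(R,y)=y+\mathcal A^+\big((I+R)(\mathcal Ay)(I+R)^T-\mathcal Ay\big),$$
$$\langle\nu(R),z\rangle E_l=(E_l-R)(\mathcal Az)(E_l-R)^T.$$
Since $(E_l-R)(I+R)=E_l$, we have
$$\nu(R)\in-K^\circ,\qquad\langle\nu(R),u\rangle=1+\|R\|^2,\qquad\langle\nu(R),x(R,y)\rangle=0.\tag{5}$$

**Lemma 3.1** Let $l$ be terminal, and let $x\in\partial K$ satisfy $(\mathcal Ax)^{(l)}\succeq\gamma I$ with $\gamma>0$. Then $x=x(R,y)$ with
$$(\mathcal Ay)^{(l)}=(\mathcal Ax)^{(l)},\qquad\|R\|^2\le\|\mathcal Ax\|/\gamma,\qquad|y|\lesssim|x|.$$

**Proof:** Put $X=\mathcal Ax$. The matrix $X+E_l$ is positive definite, so it equals $TT^T$ with $T\in\mathcal T$. As $l$ is terminal, $TE_l=\theta E_l$ for a scalar $\theta$. Let $T_0=(I-E_l)T$ and
$$R=(E_lT-\theta E_l)(T_0+E_l)^{-1}\in\mathcal R_l.$$
Then $T=(I+R)(T_0+\theta E_l)$. With $X_0=T_0T_0^T$, this yields
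$$X=(I+R)\big(X_0+(\theta^2-1)E_l\big)(I+R)^T.$$
Here $E_lX_0=0$ and $X_0^{(l)}=X^{(l)}\succ0$. Since $X$ is singular, $\theta^2=1$. Take $y=x-\mathcal A^+(X-X_0)$. The bound on $R$ follows from $E_lXE_l=RX_0R^T\succeq\gamma RR^T$. $\square$

The next lemma shows that such points come close to every boundary point, however singular.

**Lemma 3.2** Let $x\in\partial K\cap B_2$ and $0<\tau\le1$. There are a terminal index $l$ and a point $\tilde x\in\partial K$ with $|\tilde x-x|\le4\tau/\rho$ and $(\mathcal A\tilde x)^{(l)}\succeq(\rho\tau^2/8)I$.

**Proof:** Put $X=\mathcal Ax$, and write $X+sI=T_sT_s^T$ for $s>0$. Each $W=E_kT_s^{-1}$ satisfies $W(X+sI)W^T=E_k$, and $\|T_s^{-1}\|\to\infty$ as $s\downarrow0$. Normalizing the largest of these rows and passing to a subsequence gives $W\in\mathcal W_k$ with $\|W\|=1$ and $WXW^T=0$. Hence $WX=0$.

If $k$ is not terminal, choose $l>k$ and $A\in V_{lk}$ with $AA^T=I$. Regard $A$ as an element of $\mathcal T$. Then $AW\in\mathcal W_l$ has the same two properties. Repeating this step, we may assume that $W\in\mathcal W_l$ with $l$ terminal. Changing sign, we may also assume that $WE_l=wE_l$ with $w\ge0$.

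Let $D=W+W^T\in\mathcal Z$ and $W_s=W+sE_l$, where now $s=\rho\tau/2$. Then
$$W_sXW_s^T\preceq(2s^2/\rho)E_l,\qquad W_sDW_s^T=2(w+s)(1+sw)E_l\succeq2sE_l.$$
Therefore $W_s(X-\tau D)W_s^T\preceq-(\rho\tau^2/2)E_l$. Since $\|W_s\|\le2$ and $\|D\|\le2$, the number $\mu=-\lambda_{\min}(X-\tau D)$ lies in $[\rho\tau^2/8,\,2\tau]$. As $D^{(l)}=0$, the point $\tilde x=x-\tau\mathcal A^+D+\mu u$ works. $\square$

We shall use the Brudnyi–Ganzburg inequality [BG73]. If $f$ is a polynomial of degree at most $k$, $U\subseteq\mathbb R^n$ is a convex body, and $U'\subseteq U$ has positive measure, then
$$\sup_U|f|\le\Big(\frac{4n\operatorname{vol}U}{\operatorname{vol}U'}\Big)^k\sup_{U'}|f|.\tag{6}$$

**Proposition 3.3 (from small cubes to the whole boundary)** There are absolute constants $c_1,c_2>0$ with the following property. Put $\delta=\Lambda^{-c_1}$ and $\eta=\Lambda^{-c_2}$. Let $K\in\mathcal H$ be consistent with a completed run of Algorithm 2.2, and let $C_i=z_i+[-\delta,\delta]^n$.

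For every $x\in\partial K\cap B_2$ there is a unit vector $v$ such that $|\langle v,Yx\rangle|\le\sigma$ for every matrix $Y$ with $|Y|\le1$ that satisfies
$$|\langle\Pi(z),Y\rangle|\le\eta\quad\text{on at least a fraction }\alpha\text{ of each }C_i.\tag{7}$$

**Proof:** The constants implied by $\lesssim$ do not depend on $c_1$ or $c_2$.

*Part I: reduction to a polynomial.* Apply Lemma 3.2 with $\tau=\rho\sigma/8$, and then Lemma 3.1. This gives a terminal $l$ and a point $\tilde x=x(\tilde R,\tilde y)$ with $|\tilde x-x|\le\sigma/2$ and $\|\tilde R\|,|\tilde y|\lesssim1$. Put $v=\nu(\tilde R)/|\nu(\tilde R)|$. By (5), $|\nu(\tilde R)|\ge1$. It therefore suffices to prove $|\Phi(\tilde R,\tilde y)|\le\sigma/2$, where
$$\Phi(R,y)=\langle\nu(R),Yx(R,y)\rangle$$
is a polynomial of degree at most $5$.

*Part II: coordinates on a cube.* Choose $i$ satisfying (3), and let $\psi(R,y,s)=x(R,y)+su$. Since $l$ is terminal, $E_l\mathcal Z=\mathcal W_l$, so the domain of $\psi$ has dimension $n$. Lemma 3.1, applied to $z_i-h(z_i)u$, gives $z_i=\psi(p_0)$ with $p_0=(R_0,y_0,h(z_i))$ and $|p_0|\lesssim1$. Moreover, $X_0=\mathcal Ay_0$ satisfies $X_0^{(l)}\succeq\alpha^5I$.

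If $\dot z=\nabla\psi(p_0)(\dot R,\dot y,\dot s)$, then
$$(I-R_0)(\mathcal A\dot z)(I-R_0)^T=\dot RX_0+X_0\dot R^T+\mathcal A\dot y+\dot s(I-R_0)(I-R_0)^T.$$
The $(l,l)$ block gives $|\dot s|\lesssim|\dot z|$. The rest of block row $l$ then gives $\|\dot R\|\le\alpha^{-5}\|\dot RX_0\|\lesssim|\dot z|$. The full identity gives $\|\mathcal A\dot y\|\lesssim|\dot z|$, and the definition of $\psi$ gives $|\dot y|\lesssim|\dot z|$. Thus $\nabla\psi(p_0)$ is invertible, with $\|\nabla\psi(p_0)^{-1}\|\lesssim1$.

Put $p(w)=p_0+\nabla\psi(p_0)^{-1}w$ and $\chi(w)=\psi(p(w))-z_i$. Then $\chi(0)=0$ and $\nabla\chi(0)=I$, and the second derivatives of $\chi$ are $\lesssim1$ on $[-1,1]^n$. Let $U=(1+1/n)[-\delta,\delta]^n$. Choose $c_1$ so large that, throughout $U$,

- $\nabla\chi-I$ has norm at most $1/(n+1)$ as an operator for $|\cdot|_\infty$, and
- the component $y$ of $p(w)$ satisfies $(\mathcal Ay)^{(l)}\succ0$.

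For $\xi\in[-\delta,\delta]^n$, the map $w\mapsto\xi+w-\chi(w)$ is a contraction of $U$ into itself. Hence $z_i+\chi(U)\supseteq C_i$. Also $|\det\nabla\chi|\le3$ on $U$, and $\operatorname{vol}U\le3\operatorname{vol}C_i$. The subset of $C_i$ in (7) therefore has a preimage $U'\subseteq U$ with $\operatorname{vol}U'\ge(\alpha/9)\operatorname{vol}U$.

*Part III: extrapolation.* Let $w\in U'$ and $(R,y,s)=p(w)$. Then $x(R,y)\in\partial K$, so the depth of $\psi(p(w))$ is $s$. By (5), the gradient of $h$ there is $\nu(R)/(1+\|R\|^2)$. Hence the polynomial $f(w)=\Phi(R,y)$ satisfies $|f|\lesssim\eta$ on $U'$. By (6), $|f|\lesssim\eta$ on $U$.

The point $\tilde w$ with $p(\tilde w)=(\tilde R,\tilde y,0)$ has $|\tilde w|\lesssim1$. Chebyshev's growth bound, on the line through $0$ and $\tilde w$, gives
$$|f(\tilde w)|\le\max\{1,2|\tilde w|_\infty/\delta\}^5\sup_U|f|\lesssim\delta^{-5}\eta.$$
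A sufficiently large $c_2$ completes the proof. $\square$

We can now describe the main algorithm. Put $b=\alpha^{-2}$. On the cubes we have $|z|\le3/\alpha$, so $|z-h(z)u|\le b$ and $|\Pi(z)|\le b-1$. Fix an inverse power $a$ of $\Lambda$ with $a\le1/(100mnb^2)$ and $2\sqrt a\le\eta$.

Let $z$ be uniform on a cube $C_i$. By Lemma 1.4, with step and evaluation error sufficiently small inverse powers of $\Lambda$, a simplex gradient gives a matrix $\hat\Pi$ with
$$|\hat\Pi-\Pi(z)|\le a/n,\tag{8}$$
except with probability $\alpha$. This costs $O(n\log\Lambda)$ calls.

**Algorithm 3.4 (learning the symmetries)** Run Algorithm 2.2, and let $\Gamma=a^2I$, an operator on $\mathbb R^{n\times n}$. For $i=1,\dots,3m$:

1. Draw $z$ uniformly from $C_i$ and compute $\hat\Pi$.
2. If $\langle\hat\Pi,\Gamma^{-1}\hat\Pi\rangle\ge1/a$, add $\hat\Pi\otimes\hat\Pi$ to $\Gamma$ and return to step 1. Otherwise pass to the next cube.

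Abort if the total number of updates reaches $3mn$. With the final $\Gamma$, define
$$\|P\|_\Gamma=a\langle P,\Gamma^{-1}P\rangle^{1/2},\qquad\varphi(x)=\min_{|v|=1}\|vx^T\|_\Gamma,$$
and return
$$\Omega=\{x\in B_2\mid\varphi>\sigma\text{ on the segment }[u,x]\}.$$

To pass from tangent to normal cones, we use a simple observation:
$$\Omega\supseteq\varepsilon u+(K\cap B_1)\quad\Longrightarrow\quad\operatorname{dist}(w,K^\circ)\le\varepsilon\ \text{ for all }w\in\Omega^\circ\cap B_1.\tag{9}$$
Indeed, $\operatorname{dist}(w,K^\circ)=\max_{x\in K\cap B_1}\langle w,x\rangle\le-\varepsilon\langle w,u\rangle$.

**Theorem 3.5 (normal cones in polynomial time)** Under the standing assumption, Algorithm 3.4 makes $O(mn^2\log\Lambda)$ oracle calls and a number of operations polynomial in $n$ and $\log\Lambda$. With probability at least $1-\varepsilon$,
$$\varepsilon u+(T_S(\bar x)\cap B_1)\subseteq\Omega\subseteq T_S(\bar x)\qquad\text{and}\qquad d(\Omega^\circ,N_S(\bar x))\le\varepsilon.$$
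Membership in $\Omega$ can be decided with polynomially many operations and no further oracle calls.

**Proof:** There are at most $3mn+3m\le6n^2$ draws, which gives the bounds on cost. The norm $\|\cdot\|_\Gamma$ is the support function of the ellipsoid
$$\mathcal Y=\{Y\mid\langle Y,\Gamma Y\rangle\le a^2\}\subseteq\{Y\mid|Y|\le1\},$$
and it decreases at each update.

Call a draw *misleading* if $\|\Pi(z)\|_\Gamma\le\eta$ for the current $\Gamma$, although this inequality holds on less than a fraction $\alpha$ of the cube. Given the past, a draw is misleading with probability at most $\alpha$. So, except with probability $\varepsilon/4+12n^2\alpha\le\varepsilon$, Algorithm 2.2 is completed, (8) always holds, and no draw is misleading. Assume this from now on.

The matrices $\Pi(z)$ have columns in $L^\perp$, so they lie in a space of dimension at most $mn$. Lemma 2.1 shows that the algorithm does not abort. When it leaves a cube, $\|\Pi(z)\|_\Gamma\le\sqrt a+a/n\le\eta$. That draw is not misleading, so every $Y$ in the final ellipsoid satisfies (7). Proposition 3.3 gives
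$$\varphi(x)\le\sigma\qquad\text{for all }x\in\partial K\cap B_2.$$
A segment from $u$ to a point of $\Omega$ therefore avoids $\partial K$. Hence $\Omega\subseteq K$.

Next let $Y\in\mathfrak g(K)$ with $|Y|\le1/2$. By Lemma 1.6 and (8),
$$\langle Y,\Gamma Y\rangle\le\frac{a^2}4+3mn\,\frac{a^2}{4n^2}\le a^2.$$
So $Y\in\mathcal Y$. Part 2 of Lemma 1.6 now gives $\varphi\ge3\sigma/2$ on the convex set $\{x\in B_2\mid h(x)\ge\varepsilon\}$. This set contains $u$ and $\varepsilon u+(K\cap B_1)$, which proves the other inclusion. The bound on $d$ follows from $K^\circ\subseteq\Omega^\circ$ and (9).

Finally, $\varphi(x)^2=\lambda_{\min}(P(x))$, where $P(x)$ is a symmetric $n\times n$ matrix whose entries are known quadratic forms in $x$. A point $x\in B_2$ lies in $\Omega$ exactly when $P(u)\succ\sigma^2I$ and the polynomial
$$\theta\mapsto\det\big(P(u+\theta(x-u))-\sigma^2I\big)$$
has no root in $[0,1]$. Its degree is at most $2n$, and Sturm's theorem decides the question. $\square$

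Each simplex gradient above costs $n+1$ evaluations and supplies one equation. To save this factor of $n$, we show that depth values alone determine the cone.

**Proposition 3.6 (rigidity)** There is an absolute constant $c_3>0$ such that $\zeta=\Lambda^{-c_3}$ has the following property. Let $K,K'\in\mathcal H$ be consistent with the same completed run of Algorithm 2.2. If their depth functions satisfy $|h-h'|\le8\zeta$ on at least $4/5$ of each cube $C_i$, then $d(K^\circ,K'^\circ)\le\varepsilon$.

**Proof:** Fix $Y\in\mathfrak g(K')$ with $|Y|\le1$ and a cube $C_i$. Let $E\subseteq C_i$ be the set where $|h-h'|\le8\zeta$. Put
$$\theta=\sqrt\zeta,\qquad x'(z)=z-h'(z)u,\qquad\phi_\pm(z)=z\pm\theta Yx'(z).$$
Since $\exp(\pm\theta Y)x'(z)\in\partial K'$ and $|x'(z)|\le b$, we have
$$|h'(\phi_\pm(z))-h'(z)|\le\zeta b/\rho.$$

The maps $\phi_\pm$ move points of $C_i$ by at most $\theta b$, and multiply distances by at least $1-2\theta/\rho$. The fraction of $C_i$ that either one sends outside $E$ is therefore at most
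$$(1-2\theta/\rho)^{-n}\big((1+\theta b/\delta)^n-4/5\big)\le1/4,$$
provided $c_3$ is large. So $z$, $\phi_+(z)$ and $\phi_-(z)$ all lie in $E$ for at least $3/10$ of the points $z\in C_i$. At almost every such point, concavity gives
$$\pm\theta\langle\nabla h(z),Yx'(z)\rangle\ge h(\phi_\pm(z))-h(z)\ge-\zeta(16+b/\rho).$$
Consequently, for $c_3$ large,
$$|\langle\Pi(z),Y\rangle|\le\sqrt\zeta\,(16+b/\rho)+8\zeta/\rho\le\eta.$$

Thus every such $Y$ satisfies (7) for the cone $K$. Apply Proposition 3.3 to $K$ and part 2 of Lemma 1.6 to $K'$. Together they show that $h'<\varepsilon$ on $\partial K\cap B_2$. The convex set $\{x\in B_2\mid h'(x)\ge\varepsilon\}$ contains $u$ and misses $\partial K$, so it lies in $K$. By (9) for $K'$, each point of $K^\circ\cap B_1$ is within $\varepsilon$ of $K'^\circ$. Now exchange the two cones. $\square$

For $\mathcal F\subseteq\mathcal H$, let $H_{\mathcal F}(\xi)$ be the base $2$ logarithm of the smallest size of a $\xi$-net, in $C(B_1)$, for the depth functions of its members. We combine Proposition 3.6 with the halving algorithm and its conversion to a sampling guarantee [Lit88] [Lit89].

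**Theorem 3.7 (fewer oracle calls)** Under the standing assumption, suppose that $T_S(\bar x)$ belongs to a known family $\mathcal F\subseteq\mathcal H$. With unrestricted computation,
$$O\big(H_{\mathcal F}(\alpha\zeta/3)+mn\log\Lambda\big)$$
oracle calls suffice to find, with probability at least $1-\varepsilon$, a cone $K'\in\mathcal F$ with $d(K'^\circ,N_S(\bar x))\le\varepsilon$. For the family of all symmetric cones in $\mathcal H$, this is $O(mn\log\Lambda)$ calls.

**Proof:** Run Algorithm 2.2, and put $H=H_{\mathcal F}(\alpha\zeta/3)$. Rescaling the net gives a list of $2^H$ continuous functions, one of which, $f_*$, is within $\zeta$ of $h$ on $B_{3/\alpha}$.

A *trial* on $C_i$ proceeds as follows. Let $\mu$ be the pointwise lower median of the current list, and draw $z$ uniformly from $C_i$. With two calls of tolerance $\zeta$, test whether $h(z)\ge\mu(z)+3\zeta$ and whether $h(z)\ge\mu(z)-3\zeta$. If the first answer is yes, delete all $f$ with $f(z)\le\mu(z)$. If the second is no, delete all $f$ with $f(z)\ge\mu(z)$. In either case, call the trial a *mistake*.

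A mistake at least halves the list and retains $f_*$, so there are at most $H$ mistakes. Every trial with $|h(z)-\mu(z)|>4\zeta$ is a mistake.

On each cube in turn, perform blocks of $k$ trials until a block has at most $k/20$ mistakes, and accept that block. There are at most $3m+20H/k$ blocks in all. Let $\operatorname{err}(\mu,K')$ be the fraction of the cube where $|h'-\mu|>4\zeta$. For a block with medians $\mu_1,\dots,\mu_k$, the Azuma–Hoeffding inequality gives
$$\sum_{j=1}^k\operatorname{err}(\mu_j,K)\le(\text{number of mistakes})+k/20,$$
except with probability $\exp(-k/200)$. With a suitable $k=O(\log(\Lambda(H+2)))$, this holds for every block except with probability $\varepsilon/4$.

Return any $K'\in\mathcal F$ that is consistent with Algorithm 2.2 and has $\sum_j\operatorname{err}(\mu_j,K')\le k/10$ in every accepted block. The true cone qualifies. Each accepted block then contains an index $j$ with $\operatorname{err}(\mu_j,K)+\operatorname{err}(\mu_j,K')\le1/5$, so Proposition 3.6 applies. The trials use at most $6mk+40H=O(H+m\log\Lambda)$ calls.

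It remains to count symmetric cones. Each pointed one is a product of irreducible factors, and there are at most five irreducible types in each dimension [FK94, Ch. V]. So there are at most $10^m$ types of dimension at most $m$. For each type, fix a model $\mathcal C_0$ with an interior point $u_0$ and depth function $h_0$. By homogeneity, every depth function of this type is $h_0\circ A$ for a linear map $A$ with $Au=u_0$.

Give the model space the norm with unit ball $\{y\mid u_0\pm y\in\mathcal C_0\}$. Then $h_0$ is $1$-Lipschitz, and (1) bounds the operator norm of $A$ by $1/\rho$. These maps lie in a space of dimension at most $mn$. The usual volume estimate gives, for $\xi\le1$,
$$H_{\mathcal F}(\xi)\le m\log_210+mn\log_2\frac3{\rho\xi}.\qquad\square$$

## 4 Intersections of Sets

An intersection of homogeneous cones is usually not homogeneous. If each set has its own oracle, however, the approximations can be added, as in [DH13, §3]. The following result attaches a cost to that rule.

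**Theorem 4.1 (separate oracles)** Let $S=S_1\cap\dots\cap S_J$. Suppose that each $S_j$ is closed, is regular at $\bar x$, and has its own membership oracle. Suppose also that $T_{S_j}(\bar x)\in\mathcal H$ for all $j$, with the same $u$. At any sufficiently small radius, $O(Jmn^2\log(J\Lambda))$ calls and polynomially many operations produce cones $\tilde N_j$ such that, with probability at least $1-\varepsilon$,
$$d\big(\tilde N_1+\dots+\tilde N_J,\,N_S(\bar x)\big)\le\varepsilon.$$

**Proof:** By (1), every $w\in N_{S_j}(\bar x)$ has $\langle w,u\rangle\le-\rho|w|$. Normals to the separate sets can therefore sum to zero only if they all vanish. Hence $N_S(\bar x)=\sum_jN_{S_j}(\bar x)$ [RW98, Thm 6.42].

Apply Theorem 3.5 to each set with accuracy $\varepsilon'=\rho\varepsilon/(2J)\le\rho/4$. With probability at least $1-\varepsilon$, all runs succeed. Then each $w\in\tilde N_j$ has
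$$\langle w,u\rangle\le-(\rho-2\varepsilon')|w|\le-\rho|w|/2.$$
So $\sum_j\tilde N_j$ is closed, and any $w=\sum_jw_j\in B_1$ in either sum satisfies $\sum_j|w_j|\le2/\rho$. Approximating the terms separately gives an error of at most $2\varepsilon'/\rho\le\varepsilon$. $\square$

## 5 Lower Bounds

In this section $S$ is itself a cone and $\bar x=0$, so the radius plays no role. We consider adaptive randomized algorithms that make at most $Q$ calls and reach accuracy $\varepsilon$ with probability at least $1/2$ on every instance.

### 5.1 LICQ Satisfied

**Theorem 5.1 (optimality)** Let $1\le m<n$ and $\rho\le1/(2\sqrt n)$. For cones in $\mathcal H$ defined by $m$ linearly independent linear inequalities,
$$Q\ge m(n-1)\log_2\frac1{500\sqrt n\,\varepsilon}-1.$$

**Proof:** Take $u=e_n$ and $a_i=e_n+e_i+b_i$ for $i\le m$, where $b_i\perp e_n$ and $|b_i|\le1/(8\sqrt n)$. Let $K=\{z\mid\langle a_i,z\rangle\ge0\text{ for all }i\}$, so that $h=\min_i\langle a_i,\cdot\rangle$. The matrix with rows $a_i$ has least singular value at least $1/2$, and $|a_i|\le2$. Thus (1) holds.

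Suppose that two such cones have $d(K^\circ,K'^\circ)\le2\varepsilon$. Then $\langle a_i',x\rangle\ge-4\varepsilon|x|$ on $K$. Taking $x=z-h(z)u$ and using symmetry gives $|h(z)-h'(z)|\le12\varepsilon|z|$. At $z=-e_i+w$, with $w\perp e_n$ and $|w|\le1/4$, both minima are attained at index $i$. Hence $|\langle b_i-b_i',z\rangle|\le15\varepsilon$ for all such $z$, and so $|b_i-b_i'|\le60\varepsilon$.

Choose each $b_i$ from a maximal $61\varepsilon$-separated set. This gives at least $(500\sqrt n\,\varepsilon)^{-m(n-1)}$ instances, no two of which share a correct output. For fixed random choices, an algorithm has at most $2^Q$ outputs. Averaging proves the bound. $\square$

When also $\varepsilon\le10^{-6}\rho^2$, this is $\Omega(mn\log\Lambda)$. For $m=n$, use $n-1$ inequalities. In this range, Theorem 2.4 and the symmetric case of Theorem 3.7 are optimal up to a constant factor.

### 5.2 Assumptions Violated

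The next three examples use the familiar device of hiding a small piece of a convex set (compare [GR09]).

**Theorem 5.2 (exponential lower bounds)** Let $n\ge3$ and $\varepsilon\le1/50$.

1. For cones defined by $2n-1$ linear inequalities and satisfying (1) with $u=e_n$ and $\rho=1/(2\sqrt n)$, we have $Q+1\ge\frac12\exp((n-1)/8)$. These systems satisfy the Mangasarian–Fromovitz condition.
2. For the intersection of a second-order cone and a halfspace, each satisfying (1) with $u=e_n$ and $\rho=1/2$, a single joint oracle requires $Q+1\ge\frac12(45\varepsilon)^{-(n-2)/2}$.
3. If no interior direction is supplied, then $Q+1\ge2^{n-1}$, even for the coordinate reflections of one known simplicial cone.

**Proof:** In each case we give a set $K_*$, a finite family $\{K_w\}$, and a number $\beta$ with two properties. Each query distinguishes $K_*$ from at most a fraction $\beta$ of the family. Each output is correct for at most a fraction $\beta$ of the family. Fix the random choices and follow the run on $K_*$. The algorithm then succeeds on at most a fraction $(Q+1)\beta$, so $Q+1\ge1/(2\beta)$.

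We separate normal cones using the fact that
$$d(K^\circ,K'^\circ)\ge\frac{\langle\nu,x\rangle}{|\nu||x|}\qquad\text{for nonzero }\nu\in K^\circ,\ x\in K'.$$

For part 1, put $k=n-1$. For $w\in\{\pm1\}^k$, let
$$K_*=\{(y,s)\mid\sqrt k\,|y|_\infty\le s\},\qquad K_w=\{(y,s)\in K_*\mid2\langle w,y\rangle\le\sqrt k\,s\}.$$
Condition (1) is checked directly. By Hoeffding's inequality, a point of $K_*$ lies outside at most a fraction $\beta=\exp(-k/8)$ of the $K_w$. If $\langle w,w'\rangle\le k/2$, then $\nu=(w/\sqrt k,-1/2)$ and $x=(w/\sqrt k,1)$ show that $d(K_w^\circ,K_{w'}^\circ)>0.3$. For each $w$, the remaining $w'$ form a fraction at most $\beta$.

For part 2, let
$$K_*=\{(y,s)\mid|y|\le s\},\qquad K_w=\{(y,s)\in K_*\mid\langle w,y\rangle\le(1-5\varepsilon)s\}.$$
Here $w$ ranges over a maximal $3\sqrt{5\varepsilon}$-separated subset of the unit sphere in $\mathbb R^{n-1}$. It has at least $(45\varepsilon)^{-(n-2)/2}$ elements, since the corresponding balls project onto a cover of the unit ball of $\mathbb R^{n-2}$. A point of $K_*\setminus K_w$ has $|y/s-w|^2<10\varepsilon$, so these sets are disjoint. The vectors $\nu=(w,5\varepsilon-1)$ and $x=(w,1)$ give $d(K_w^\circ,K_{w'}^\circ)\ge5\varepsilon/2$ for $w'\ne w$. Take $\beta$ to be the reciprocal of the size of the family.

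For part 3, let $K_*=\{0\}$. Take the $2^n$ coordinate reflections of the cone generated by the vectors $e_j+(1,\dots,1)/(10\sqrt n)$. Any two meet only at $0$. A signed coordinate vector $\nu$ and a generator $x$ show that their polars are at distance at least $0.9$. Take $\beta=2^{-n}$. $\square$

Part 2 shows that the separate oracles in Theorem 4.1 are essential, even for two sets.

## 6 Conclusion

For a regular set with a homogeneous tangent cone, an interior direction and a conditioning bound make a yes/no oracle sufficient to approximate the normal cone in polynomial time. For nondegenerate nonlinear, second-order cone and semidefinite constraints, the optimal number of calls is $\Theta(mn\log\Lambda)$ when $\rho$ and $\varepsilon$ are small. This is also the order of the number of bits in the $m(n+1)$ constraint values used in [DH13], if each is read to $O(\log\Lambda)$ bits.

The results apply to subdifferentials through the normal cone to the epigraph. For example, if $f=\lambda_{\max}\circ G$ and the constraint $sI-G(x)\succeq0$ is nondegenerate, the vertical direction serves as $u$. Comparisons of the form $f(x)\le s$ are then the only oracle calls needed.

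We have not optimized the absolute exponents that govern the sampling radius, and we report no numerical tests. Tangent cones with empty interior, including the failing example of [DH13], are outside our assumptions. So are the exponential cone and the non-symmetric power cones. It also remains open whether $O(mn\log\Lambda)$ calls can be achieved in polynomial time for semidefinite constraints.
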